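# Private Data Summarization with a Parsimonious Curator: Optimal Approximation Ratios for Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator wants a summary of $p$ points from the private datasets of $K$ competing owners. It should acquire few points, and its purchases from one owner should be differentially private with respect to the data of the others. Sarpatwar et al. (NeurIPS 2019) introduced this model with the aim of matching the non-private greedy algorithm. For one kernel objective, they came within an additive error of it by accessing $O(K^{1/3}p)$ points. We determine the best possible approximation ratio for monotone submodular objectives, assuming that the objective can be evaluated without the owners learning anything. (a) A curator that knows the objective on the whole data domain attains $1-1/e-\gamma$ by acquiring $p$ times a polylogarithmic number of points, independently of $K$. (b) A curator that can evaluate it only on the owners' actual points attains $2-\sqrt2-\gamma$ at polylogarithmic overhead. (c) Both constants are optimal, even with unlimited computation and permission to acquire a small constant fraction of all the data. Our protocol combines independent coin tosses, whose privacy loss telescopes by submodularity, with privately chosen fictitious points that stand in for the real points on which no purchase may depend.

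## 1 Introduction

In a data marketplace, every purchase is a disclosure. Cryptography can hide how a buyer evaluates a record, but a seller who hands over a record and is paid for it knows that it was wanted. When records can substitute for each other, this says something about what the other sellers hold.

Suppose, for example, that a clinic assembles a training set from several hospitals to match its own patient population. A hospital that fails to sell its record of a rare condition may infer that a competitor has such a patient. Buying everything removes the leak, but defeats the purpose of selecting data.

Sarpatwar et al. [2019] formalized this tension as the *parsimonious curator model*. They gave a private version of the greedy algorithm for an objective based on Maximum Mean Discrepancy, accessing $O(K^{1/3}\varepsilon^{-1}\log(1/\delta))$ points per summary point. Their protocol uses the linear structure of that objective. Their comparison with greedy has an additive error and assumes a nearly diagonal kernel matrix. This leaves open the question behind the model: how much quality must a curator give up to be both private and parsimonious?

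**Our Contributions:** We answer this for monotone submodular objectives, the class for which the greedy guarantee of Nemhauser et al. [1978] holds. Let $N$ bound the total number of points and let $U$ be the data domain.

1. The greedy ratio $1-1/e$ is attainable up to any $\gamma>0$, with overhead polylogarithmic in $N$, $|U|$ and $1/\delta$. Privacy holds against arbitrary coalitions of owners, and also protects the consumer's validation set.
2. No private parsimonious protocol beats $1-1/e$. The obstacle is privacy alone: without it, an unbounded curator would simply buy the optimum.
3. For black-box curators, which see the objective only on real points, the optimal ratio is exactly $2-\sqrt2\approx0.586$. Matching greedy therefore requires reasoning about points that nobody holds.

The results are information-theoretic. The protocol takes exponential time, and we have not optimized its polylogarithmic factors.

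**Prior Work:** *Private Submodular Maximization:* Gupta et al. [2010], Mitrovic et al. [2017] and Chaturvedi et al. [2021] select from a public ground set using a private objective. In our problem the ground set itself is private. We adapt from Gupta et al. the idea of charging privacy loss to a telescoping sum of marginal gains. Cohen et al. [2023] avoid composition over adaptively chosen slices of a dataset, but they release only private statistics of the slices, whereas our owners see which points were taken.

*Joint Differential Privacy:* Our privacy notion is a form of joint differential privacy [Kearns et al., 2014]. Private prices yield near-optimal solutions of separable convex programs in which each agent has small influence [Hsu et al., 2016]. Here one point may carry most of the value. Running multiplicative weights over private data against an exponential-mechanism opponent follows Hsu et al. [2014].

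*Robust and Stable Summaries:* The constant $2-\sqrt2$ arises for randomized composable core-sets [Mirrokni and Zadimoghaddam, 2015], for streaming [Huang et al., 2022], and for consistent maximization with polynomially many queries [Fu et al., 2026]. We borrow the scalar calculation behind it, in the supporting-line form of Fu et al., and its extremal profile. Hedging against unknown additions to a solution is studied by Feldman et al. [2020] and Dütting et al. [2025], where the limit with unbounded computation is $2/3$. Kuhnle [2026] shows that $1-1/e$ is the limit for pruning a ground set with polynomially many queries. None of these works imposes differential privacy, and our lower bounds do not restrict queries.

## 2 Problem Setting

The domain $U$ is a finite set with a public order. The owners hold disjoint datasets $D_1,\dots,D_K\subseteq U$; duplicate records can be separated by identifiers. Write $X=\bigcup_iD_i$. The summary size $p$ and a bound $N\ge\max\{|X|,p\}$ are public.

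The consumer has a validation set $D_v$ of public size $m$, which it entrusts to the curator. The objective is
$$f(A)=\frac1m\sum_{v\in D_v}f_v(A),$$
where each $f_v:2^U\to[0,1]$ is monotone and submodular with $f_v(\emptyset)=0$. A standard choice under covariate shift is facility location, where $f_v(A)$ is the largest similarity between $v$ and a point of $A$. We also allow a single such function $f$ that needs no protection, and then put $m=\infty$. Let $\mathrm{OPT}=\max\{f(A):A\subseteq X,\ |A|\le p\}$.

*Parsimonious Curator Privacy Model:* A trusted curator acquires a set $R\subseteq X$ and delivers a summary $D_s\subseteq R$ with $|D_s|\le p$. Owner $i$ observes $R\cap D_i$. The protocol is **$\rho$-parsimonious** if $|R|\le\rho p$.

*Differential Privacy:* Write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for every event $E$, and the same holds with $Y,Y'$ exchanged.

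**Definition:** A protocol is $(\varepsilon,\delta)$-private if
$$R(X)\setminus\{x\}\approx_{\varepsilon,\delta}R(X\setminus\{x\})\quad\text{for all }x\in X,$$
and if $R\approx_{\varepsilon,\delta}R'$ whenever $R'$ results from replacing one point of $D_v$.

Thus $x$ is protected from an adversary who knows every other point and whether it was bought. In particular, each owner's view is private with respect to the other owners' data, as Sarpatwar et al. require.

*Sealed Evaluation:* Sarpatwar et al. let owners compute bids from noisy broadcasts designed for their kernel. To treat arbitrary objectives, we assume instead that the curator can have $f$ evaluated without the owners learning anything. Our protocol needs only biased coin tosses from an unacquired point. Each bias is a function of that point and the curator's state, so a secure two-party computation can deliver the toss and nothing else. We distinguish two curators.

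- An **informed** curator may use the values of $f$ on all subsets of $U$.
- A **black-box** curator may use only its values on subsets of $X$. Its protocol must be private for every objective.

*Main Problem:* What is the largest fraction of $\mathrm{OPT}$ that a private, parsimonious curator can guarantee?

**Our Approach:** *Continuous Greedy Without Privacy:* The algorithm of Calinescu et al. [2011] grows a fractional solution $y$ in directions of large marginal gain. Its value $h$ satisfies $h'\ge\mathrm{OPT}-h$, which gives $1-1/e$ at time one.

*Challenges:* A chosen point changes the marginal gains of all others. Paying for this by composition costs a power of $p$. There is also a more basic conflict. A unique, valuable point must enter the summary with full weight, yet it must barely influence the other purchases. The curator therefore cannot look for points that complement it.

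*Our Solution:* Each acquired point receives a tiny weight in $y$, although it may be used in full at the end. Influence between points is symmetric: the amount by which $x$ lowers the gain of $j$ is proportional to the amount by which $j$ lowers the gain of $x$. The gain of $x$ can be used up only once, so its influence on all later purchases telescopes.

To resolve the conflict, the curator hedges against *phantoms*. These are sets $V\subseteq U$, chosen privately to be as unfavorable as possible. At time $t$, a phantom is treated as present with probability $t$. Let $W$ be the acquired part of an optimal summary. Working with phantoms instead of $W$ slows progress by at most the marginal value of $W$. Phasing in $W$ at unit rate repays exactly this amount, which restores $h'\ge\mathrm{OPT}-h$.

## 3 The Protocol

Fix $\varepsilon,\delta,\gamma\in(0,1)$. The family of phantoms is $\mathcal V=\{V\subseteq U:|V|\le p\}$ for the informed curator and $\mathcal V=\{\emptyset\}$ for the black-box curator. With $C_0$ a sufficiently large absolute constant, set
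$$T=\lceil10/\gamma\rceil,\qquad\kappa=\frac1T,\qquad\eta=\frac1{100T^2},\qquad\Lambda=C_0\ln\frac{NT}{\delta},\qquad k=\Big\lceil\frac{3\Lambda}{\eta^2}\Big\rceil.$$
The protocol has at most $J=T(1+\lfloor\log_2(1/\delta)\rfloor)$ *runs*. A run has $L=\lceil\log_2p\rceil+2T$ *stages*, and a stage has $k$ *passes*. Finally, set
$$\varepsilon_1=\frac{\varepsilon}{8Lk},\qquad Q=\frac{128Lk^2\,(p\Lambda+\ln(2|\mathcal V|))}{\eta\varepsilon^2},\qquad\rho=\frac{6JLQ}{p}.$$

**The Fractional Objective:** Each run uses a guess $B$ for $\mathrm{OPT}$ and the monotone submodular function $g=\min\{f,B\}$. For $y\in[0,1]^U$, let $G(y)$ contain each $j$ independently with probability $y_j$. Define
$$F(y,V)=\mathbb E\,g(G(y)\cup V),\qquad H_t(y,V)=(1-t)F(y,\emptyset)+tF(y,V).$$
We write $\partial_j$ for the derivative in $y_j$, and $\sigma(z)=e^z/(1+e^z)$.

**The Stage Subroutine:** A stage receives a cap $M$ on marginal gains, a target mass $\mu$ and a time $t$. It updates $R$ and $y$.

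> **Algorithm 1:** Stage$(M,\mu,t)$
>
> Put $\theta=B/Q$, $a=\theta/M$ and $y^0=y$. For $l=1,\dots,k$:
>
> 1. For each $j\in X\setminus R$ in the public order, using the current $y$, toss a coin with heads probability $\sigma(z)$, where
> $$z=-\Lambda+\frac\eta M\sum_{i<l}\big(\partial_jH_t(y,V_i)-\tau_i\big).$$
> On heads, add $j$ to $R$ and set $y_j=a$.
> 2. Put $y^l=y$. Draw a phantom and a price $(V_l,\tau_l)\in\mathcal V\times\{0,M\}$ with probability proportional to $\exp(-\varepsilon_1s_l(V,\tau)/\theta)$, where
> $$s_l(V,\tau)=\frac\kappa kH_t(y^0,V)+H_t(y^l,V)-H_t(y^{l-1},V)+\tau\Big(\frac\mu k-\|y^l-y^{l-1}\|_1\Big).$$

We call $z$ the *logit* of the coin. Step 2 is the exponential mechanism [McSherry and Talwar, 2007].

**Description of the Protocol:** Besides $B$, each run guesses the number $b$ of optimal points that will remain unacquired. Its warm-up stages remove large marginal gains, and its main stages perform the greedy process.

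> **Algorithm 2:** The protocol
>
> 1. Put $R=\emptyset$.
> 2. For each $B\in\{1,\frac12,\frac14,\dots\}$ with $B\ge\max\{\delta,\rho p/m\}$, and for $b=p,(1-\kappa)p,\dots,\kappa p$ in this order, perform a run:
>    - Reset $y=0$ and put $M_*=TB/p$.
>    - *Warm-up:* for $i=\lceil\log_2p\rceil,\dots,1$, put $M=2^iM_*$ and call Stage$(M,4B/M,0)$.
>    - *Main stages:* for $s=1,\dots,2T$, call Stage$(M_*,\kappa b,\min\{1,(s-1)\kappa\})$.
> 3. Return the best subset $D_s\subseteq R$ of size at most $p$.
>
> Step 2 is halted if an acquisition would make $|R|>\rho p$.

**Theorem 1.** *For any number of owners, Algorithm 2 has the following properties.*

**(Differential Privacy)** *It is $(\varepsilon,\delta)$-private.*

**(Approximation Guarantee)** *If $\mathrm{OPT}\ge\max\{\delta,\rho p/m\}$, then with probability at least $1-\delta$,*
$$f(D_s)\ge\begin{cases}(1-1/e-\gamma)\,\mathrm{OPT}&\text{for the informed curator,}\\(2-\sqrt2-\gamma)\,\mathrm{OPT}&\text{for the black-box curator.}\end{cases}$$

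**(Parsimoniousness Guarantee)** *It is $\rho$-parsimonious, where $\rho=O(\gamma^{-13}\varepsilon^{-2}\Lambda^5(\Lambda+\log|U|))$ for the informed curator and $\rho=O(\gamma^{-13}\varepsilon^{-2}\Lambda^6)$ for the black-box curator. Here $\Lambda=O(\log\frac{2N}{\gamma\delta})$.*

The term $\rho p/m$ comes only from protecting the validation set. When the objective needs no protection, the guarantee is purely multiplicative as soon as $\mathrm{OPT}\ge\delta$.

**Differences from the Private Auction:** The auction of Sarpatwar et al. also tosses one coin per candidate. Its biases depend on ranks, so a losing point keeps influencing the others and must eventually be bought to stop the leak. This produces the factor $K^{1/3}$. In Algorithm 1, a point influences nothing until it is acquired.

## 4 Optimality of the Protocol

Both constants in Theorem 1 are optimal, even under weaker requirements on privacy and parsimony.

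**Theorem 2.** *For every $\gamma\in(0,1)$ and $\varepsilon>0$ there are $c_0>0$, $p_0$ and $K=O(1/\gamma)$ with the following property. Let $p\ge p_0$, $N\ge2p$ and $\delta\le c_0$. Consider protocols with $\mathbb E|R|\le c_0N$ on every input, in which each $R\cap D_i$ is $(\varepsilon,\delta)$-differentially private under deletion of a point held by another owner.*

*(a) There is a fixed, public coverage function, on a domain of size $O(N/\gamma)$, for which every such protocol has an input with $\mathrm{OPT}\ge\frac12$ and $\mathbb Ef(D_s)\le(1-1/e+\gamma)\,\mathrm{OPT}$.*

*(b) Every such black-box protocol has an objective and an input with $\mathrm{OPT}\ge\frac12$ and $\mathbb Ef(D_s)\le(2-\sqrt2+\gamma)\,\mathrm{OPT}$.*

The hard inputs contain small groups of points that are valuable together, while each member alone looks like one of many decoys. The curator can find these groups. It cannot buy them, because buying one member would reveal to its owner that the others exist.

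## 5 Discussion

Privacy among data owners limits submodular summarization to the ratio $1-1/e$, and a polylogarithmic overhead suffices to reach that limit. Without knowledge of the objective beyond the data, the limit is $2-\sqrt2$. We leave open the best ratio in polynomial time, the exact overhead, and whether sealed evaluation can be replaced by private broadcasts.

## References

- Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- Chaturvedi, A., Nguyen, H., and Zakynthinou, L. Differentially private decomposable submodular maximization. *AAAI*, 2021.
- Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.
- Dütting, P., Fusco, F., Lattanzi, S., Norouzi-Fard, A., Svensson, O., and Zadimoghaddam, M. The cost of consistency: Submodular maximization with constant recourse. *STOC*, 2025.
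- Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*, 2020.
- Fu, S., Zhang, Q., and Tao, D. A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.
- Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. *SODA*, 2010.
- Hsu, J., Huang, Z., Roth, A., and Wu, Z. S. Jointly private convex programming. *SODA*, 2016.
- Hsu, J., Roth, A., Roughgarden, T., and Ullman, J. Privately solving linear programs. *ICALP*, 2014.
- Huang, C.-C., Kakimura, N., Mauras, S., and Yoshida, Y. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM J. Discrete Math.*, 2022.
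- Kearns, M., Pai, M., Roth, A., and Ullman, J. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.
- Kuhnle, A. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428, 2026.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Mirrokni, V. and Zadimoghaddam, M. Randomized composable core-sets for distributed submodular maximization. *STOC*, 2015.
- Mitrovic, M., Bun, M., Krause, A., and Karbasi, A. Differentially private submodular maximization: Data summarization in disguise. *ICML*, 2017.
- Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- Sarpatwar, K., Shanmugam, K., Ganapavarapu, V. S., Jagmohan, A., and Vaculin, R. Differentially private distributed data summarization under covariate shift. *NeurIPS*, 2019. arXiv:1910.12832.

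## Appendix A: Standard Facts

We use the following properties of the multilinear extension of a monotone submodular function [Calinescu et al., 2011].

- **(F1)** $F$ is affine in each $y_j$. The derivative $\partial_jF(y,V)$ is nonnegative, and nonincreasing in $y$ and in $V$.
- **(F2)** $F(y,V\cup A)-F(y,V)$ is at most $\sum_{j\in A}\partial_jF(y,V)$, and also at most $F(y,A)-F(y,\emptyset)$.
- **(F3)** $F(\cdot,V)$ is concave along nonnegative directions.
- **(F4)** (Pipage rounding.) If $\|y\|_1\le p$, some $A\subseteq\operatorname{supp}y$ with $|A|\le p$ has $g(A)\ge F(y,\emptyset)$.

By Markov's inequality, a finite adapted sequence with $\mathbb E[e^{Y_i}\mid\text{past}]\le1$ satisfies
$$\Pr\Big[\sum_iY_i>x\Big]\le e^{-x}.\tag{1}$$
For $\varphi(z)=\ln(1+e^z)$ we have
$$\varphi(z+\nu)-\varphi(z)=\ln\big(1+\sigma(z)(e^\nu-1)\big)\le\sigma(z)(e^\nu-1).\tag{2}$$

## Appendix B: Guarantees for a Single Stage

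**Lemma 1.** *Suppose that a stage starts with $M\mu\le4B$ and $\partial_jF(y^0,\emptyset)\le M$ for all $j\in X\setminus R$. Put $w=\|y^k-y^0\|_1$ and $\bar\tau=\frac1k\sum_l\tau_l$. With probability at least $1-k(N+2)e^{-\Lambda}$, the following hold.*

*(a) Every $j\in X$ still unacquired at the end has $\frac1k\sum_l\partial_jH_t(y^k,V_l)\le\bar\tau+\eta M$.*

*(b) $Mw\le6B$. Hence the stage acquires at most $6Q$ points.*

*(c) Simultaneously for all $V\in\mathcal V$ and $\tau\in\{0,M\}$,*
$$\frac\kappa k\sum_lH_t(y^0,V_l)+\mu\bar\tau\le H_t(y^k,V)-(1-\kappa)H_t(y^0,V)+\tau(\mu-w)+13\eta B.$$

*Proof.* Let $z_{j,l}$ be the logit of $j$ in pass $l$, and let $\pi_{j,l}=\sigma(z_{j,l})$. With $y$ the state at that toss, define
$$\nu_{j,l}(V,\tau)=\frac\eta M\big(\partial_jH_t(y,V)-\tau\big).$$
By (F1), $|\nu_{j,l}|\le\eta$. Put $\Lambda'=\Lambda+\ln(2|\mathcal V|)$. We work on three events.

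First, every coin with logit above $\Lambda$ shows heads. This fails with probability at most $kNe^{-\Lambda}$.

Second, for all $l$ and all $(V,\tau)$,
$$\sum_{j\text{ tossed in pass }l}\pi_{j,l}(e^{\nu_{j,l}}-1)\le\sum_{j\text{ acquired in pass }l}(\nu_{j,l}+2\eta^2)+\Lambda'.\tag{3}$$
To see this, fix $l,V,\tau$. For each toss let $\xi$ indicate heads, and put $c=-\ln(2-e^\nu)\le\nu+2\eta^2$. Then
$$\mathbb E[e^{-c\xi}\mid\text{past}]=1-\pi(e^\nu-1)\le e^{-\pi(e^\nu-1)}.$$
By (1) and a union bound, (3) fails with probability at most $ke^{-\Lambda}$.

Third, $s_l(V_l,\tau_l)\le\min s_l+\theta\Lambda'/\varepsilon_1$ for all $l$. Each of the $2|\mathcal V|$ pairs that violates this has probability at most $e^{-\Lambda'}$ in pass $l$. So this event also fails with probability at most $ke^{-\Lambda}$.

For (a), an unacquired $j$ has $z_{j,k}\le\Lambda$. By (F1),
$$\sum_{l\le k}\big(\partial_jH_t(y^k,V_l)-\tau_l\big)\le\frac{2\Lambda M}\eta+M\le k\eta M.$$

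For (b) and (c), let $\Psi_l=\sum_j\varphi(z_{j,l})$, summed over the points tossed in pass $l$, and let $\Psi_{k+1}=0$. Then $\Psi_1\le Ne^{-\Lambda}\le1$. Derivatives only decrease, so $z_{j,l+1}\le z_{j,l}+\nu_{j,l}(V_l,\tau_l)$. Since $\varphi$ is positive and increasing, (2) bounds $\Psi_{l+1}-\Psi_l$ by the left side of (3) at $(V_l,\tau_l)$. The stage acquires $Mw/\theta$ points, so summing over $l$ gives
$$\Sigma:=\sum_l\ \sum_{j\text{ acquired in pass }l}\nu_{j,l}(V_l,\tau_l)\ \ge\ -1-k\Lambda'-\frac{2\eta^2Mw}\theta.$$

Acquiring $j$ raises $H_t(y,V)$ by exactly $a\,\partial_jH_t(y,V)$. Therefore
$$\sum_ls_l(V_l,\tau_l)=\frac\kappa k\sum_lH_t(y^0,V_l)+\mu\bar\tau+\frac\theta\eta\Sigma.$$
For a fixed pair, the scores telescope:
$$\sum_ls_l(V,\tau)=H_t(y^k,V)-(1-\kappa)H_t(y^0,V)+\tau(\mu-w).$$
The third event now gives the inequality in (c), with $13\eta B$ replaced by
$$2\eta Mw+\theta\Big(\frac{1+k\Lambda'}\eta+\frac{k\Lambda'}{\varepsilon_1}\Big)\le2\eta Mw+\frac{10\theta Lk^2\Lambda'}\varepsilon\le2\eta Mw+\eta B.$$
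Taking $V=\emptyset$ and $\tau=M$ yields $(1-2\eta)Mw\le(5+\eta)B$. This proves (b), and substituting (b) into the error term proves (c). ∎

## Appendix C: Proof of Theorem 1

We analyze Algorithm 2 without its halting rule, and restore the rule at the end.

### C.1 The Good Event and Parsimoniousness

The hypotheses of Lemma 1 hold in the first stage of a run, whose cap is at least $B$. Suppose its conclusions hold in a warm-up stage. There $H_0(y,V)=F(y,\emptyset)$, so (c) with $\tau=0$ gives $\mu\bar\tau\le(1+13\eta)B$. By (a), every unacquired point then has
$$\partial_jF(y,\emptyset)\le(1+17\eta)M/4\le M/2.$$
Hence the hypotheses hold in the next stage. They persist through the main stages by (F1), because $M_*\kappa b\le B$.

Let $\mathcal G$ be the event that the hypotheses and conclusions of Lemma 1 hold in every stage. For $C_0$ large enough,
$$\Pr[\mathcal G^c]\le JLk(N+2)e^{-\Lambda}\le\delta/10.$$
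On $\mathcal G$ we have $|R|\le6JLQ=\rho p$, so the halting rule is not triggered. The stated bounds on $\rho$ follow from $J,L=O(T\Lambda)$, $k=O(T^4\Lambda)$ and $|\mathcal V|\le(|U|+1)^p$.

### C.2 Approximation Guarantee

Assume $\mathcal G$ and fix an optimal set $A^*$. Some guess satisfies $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. Among its runs, take the first at whose end $O=A^*\setminus R$ has $|O|\ge b-\kappa p$. The last run qualifies, so one exists. Also $|O|\le b$: either $b=p$, or the preceding run ended with fewer than $b$ optimal points unacquired. Put $W=A^*\setminus O$. Then $W\subseteq R$ and $|W|\le p-b+\kappa p$.

In this run, let $y_0$ be the state after the warm-up and $y_s$ the state after main stage $s$. Put $\Gamma_s=F(y_s,\emptyset)-F(y_{s-1},\emptyset)$, so that $\sum_s\Gamma_s\le B$.

*Mass and rounding.* By Lemma 1(b), $\|y_0\|_1\le6B/M_*=6\kappa p$. Apply Lemma 1(c) with $V=\emptyset$ and $\tau=M_*$, and use $H_t(y,V_l)\ge F(y,\emptyset)$. This gives
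$$M_*\big(\|y_s-y_{s-1}\|_1-\kappa b\big)\le\Gamma_s+13\eta B.$$
Summing over stages,
$$\|y_s\|_1\le s\kappa b+8\kappa p\qquad(0\le s\le2T).\tag{4}$$
Let $y$ be supported on $R$ with $\|y\|_1\le b+8\kappa p$. Raising its coordinates in $W$ to one gives a vector of mass at most $(1+9\kappa)p$. Scale this vector by $1/(1+9\kappa)$ and apply (F3) and (F4). We obtain
$$f(D_s)\ge\frac{F(y,W)}{1+9\kappa}.\tag{5}$$
Let $\alpha\le1-1/e$ be the target constant. Since $(\alpha-3\kappa)/(1+9\kappa)\ge\alpha-9\kappa\ge\alpha-\gamma$, it suffices to find such a $y$ with $F(y,W)\ge(\alpha-3\kappa)\mathrm{OPT}$.

**Lemma 2.** *For the informed curator, $F(y_T,W)\ge(1-1/e-3\kappa)\,\mathrm{OPT}$.*

*Proof.* Put $u(y)=F(y,W)-F(y,\emptyset)$. For every phantom $V$, (F2) and monotonicity give
$$H_t(y,V)+\sum_{j\in O}\partial_jH_t(y,V)\ \ge\ F(y,O)\ \ge\ F(y,O\cup W)-u(y)\ \ge\ \mathrm{OPT}-u(y).$$
Consider main stage $s\le T$, where $t=(s-1)\kappa$. Average the last display at $y=y_s$ over the phantoms of this stage. By (F1), $H_t(y_s,V)\le H_t(y_{s-1},V)+\Gamma_s$. With Lemma 1(a) and $|O|\le b$, we get
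$$\frac1k\sum_lH_t(y_{s-1},V_l)+b\bar\tau\ \ge\ \mathrm{OPT}-u(y_s)-\Gamma_s-\eta bM_*.$$
Multiply by $\kappa$ and apply Lemma 1(c) with $V=W$ and $\tau=0$. This is allowed because $W\in\mathcal V$ and (c) holds for all $V$ at once. Since $\kappa bM_*\le B$,
$$H_t(y_s,W)+\kappa u(y_s)\ \ge\ (1-\kappa)H_t(y_{s-1},W)+\kappa\,\mathrm{OPT}-\kappa\Gamma_s-14\eta B.$$
Define $h_s=H_{s\kappa}(y_s,W)$. The left side is exactly $h_s$, and $H_t(y_{s-1},W)=h_{s-1}$. Unrolling from $h_0\ge0$,
$$F(y_T,W)=h_T\ge\big(1-(1-\kappa)^T\big)\mathrm{OPT}-\kappa B-14\eta TB.$$
The claim follows from $B<2\,\mathrm{OPT}$ and $\eta T=\kappa/100$. ∎

By (4), the vector $y_T$ qualifies in (5). The next proof applies the supporting-line argument of Fu et al. [2026] to our private trajectory.

**Lemma 3.** *For the black-box curator, some $y$ supported on $R$ with $\|y\|_1\le b+8\kappa p$ has $F(y,W)\ge(2-\sqrt2-3\kappa)\,\mathrm{OPT}$.*

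*Proof.* Now put $h_s=F(y_s,W)$. All phantoms are empty. In main stage $s$, Lemma 1(c) with $\tau=0$ gives $\kappa b\bar\tau\le\Gamma_s+13\eta B$. By (F1), (F2) and Lemma 1(a), $\mathrm{OPT}\le h_s+b(\bar\tau+\eta M_*)$. Hence
$$\Gamma_s\ge\kappa(\mathrm{OPT}'-h_s),\qquad\mathrm{OPT}':=\mathrm{OPT}-14\eta TB\ge(1-\kappa)\mathrm{OPT}.$$

Let $\hat h$ be the value at $1$ of the upper concave envelope of the points $(s\kappa,h_s)$, $0\le s\le2T$. The point $(1,\hat h)$ is a convex combination of at most two of them. Let $y$ be the same combination of the corresponding vectors $y_s$. Then $\|y\|_1\le b+8\kappa p$ by (4), and $F(y,W)\ge\hat h$ by (F3).

The sequence $h_s$ is nonnegative and nondecreasing. So the envelope has a supporting line $\alpha_0+\alpha_1x$ at $1$, with $\alpha_0,\alpha_1\ge0$ and $\alpha_0+\alpha_1=\hat h$. For $x=s\kappa$,
$$\alpha_0+\alpha_1x\ \ge\ h_s\ \ge\ \sum_{i\le s}\Gamma_i\ \ge\ x(\mathrm{OPT}'-\alpha_0)-\frac{\alpha_1x(x+\kappa)}2.$$
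Take $s=\lceil\sqrt2\,T\rceil$, so that $\sqrt2\le x\le\sqrt2+\kappa$. Then
$$\mathrm{OPT}'\le\alpha_0\Big(1+\frac1x\Big)+\alpha_1\Big(1+\frac{x+\kappa}2\Big)\le\Big(1+\frac1{\sqrt2}+\kappa\Big)\hat h.$$
The claim follows because $(1+1/\sqrt2)^{-1}=2-\sqrt2$. ∎

### C.3 Differential Privacy

The *transcript* records all coin outcomes and all draws $(V_l,\tau_l)$. The following lemma shows that it is enough to control the total change in logits over the coins that show heads.

**Lemma 4.** *Let $P_0,P_1$ be adaptive processes of coin tosses and draws on the same finite set of transcripts. For a toss, let $\Delta$ be the absolute difference of its two logits, given the history. Suppose that along every transcript:*

- *the sum of $\Delta$ over tosses showing heads is at most $C$;*
- *every $\Delta$ is at most $\Delta_*:=\varepsilon^2/(64\Lambda(C+\Lambda))$;*
- *the absolute log-likelihood ratios of the draws sum to at most $\varepsilon/2$.*

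*Then $P_0\approx_{\varepsilon,\,2e^{-\Lambda}}P_1$.*

*Proof.* Work under $P_0$. Put $\lambda=4\Lambda/\varepsilon$, so that $\lambda\ge1$ and $\lambda\Delta_*\le1$. Consider a toss with logits $z$ under $P_0$ and $z-\nu$ under $P_1$. Let $\pi=\sigma(z)$, let $\xi$ indicate heads, and let
$$\ell=\nu\xi-\varphi(z)+\varphi(z-\nu)$$
be its log-likelihood ratio. By (2) and $e^x-1\le x+x^2$ for $|x|\le1$,
$$\ln\mathbb E[e^{\lambda\ell}\mid\text{past}]\le\pi(e^{\lambda\nu}-1)+\lambda\pi(e^{-\nu}-1)\le2\lambda^2\Delta_*\pi\Delta.$$
Also $\mathbb E[e^{-\Delta\xi}\mid\text{past}]\le e^{-\pi\Delta/2}$, since $\Delta\le1$. Apply (1) twice. Outside probability $2e^{-\Lambda}$, we have $\sum\pi\Delta\le2(C+\Lambda)$ and
$$\sum\ell\le\frac\Lambda\lambda+2\lambda\Delta_*\sum\pi\Delta\le\frac\varepsilon2.$$
Adding the draws, the total log-likelihood ratio is then at most $\varepsilon$. The hypotheses are symmetric in $P_0$ and $P_1$. ∎

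We use Lemma 4 with $C=L\eta k$. Then $C+\Lambda\le2Lk$, so every stage satisfies
$$\frac{\eta k\theta}M\le\frac{kp}Q\le\Delta_*.\tag{6}$$

**Lemma 5.** *Suppose two executions of a stage follow the same transcript, using functions $H_t$ and $H_t+Z$, where $Z(y,V)$ is affine in each $y_j$. Suppose that, for each $V$, the quantities $|Z|$ and $|\partial_jZ|$ at the visited states, and the total variation of $Z$ along them, are at most $\vartheta$. Then:*

- *every $\Delta$ is at most $\eta k\vartheta/M$;*
- *the sum of $\Delta$ over heads is at most $\eta k\vartheta/\theta$;*
- *each draw has absolute log-likelihood ratio at most $4\varepsilon_1\vartheta/\theta$.*

*Proof.* A toss for $j$ in pass $l$ has $\Delta\le\frac\eta M\sum_{i<l}|\partial_jZ(y,V_i)|$, which gives the first claim. On heads, $Z(\cdot,V_i)$ changes by exactly $a\,\partial_jZ(y,V_i)$. So for each $i$, the sum of $|\partial_jZ(y,V_i)|$ over heads is at most $\vartheta/a=\vartheta M/\theta$. This gives the second claim. Each score changes by at most $2\vartheta$, which gives the third. ∎

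**Privacy of an Owner's Point:** Fix $x\in X$ and let $P_1$ be the execution on $X$. Let $P_0$ be the same process, except that heads for $x$ adds it to $R$ without changing $y$. Erasing the tosses of $x$ from $P_0$ gives exactly the execution on $X\setminus\{x\}$. It therefore suffices to compare $P_0$ and $P_1$.

The two processes have the same law up to and including the acquisition of $x$, and throughout if it never occurs. Condition on a prefix ending with that acquisition, in a stage with cap $M_x$. By C.1, outside a set of prefixes of probability at most $\delta/10$, we have $\partial_xF(y,\emptyset)\le M_x$ at that moment. Fix a prefix with this property.

For the rest of the run, the state of $P_1$ is the state $y$ of $P_0$ with coordinate $x$ raised to $\theta/M_x$. So $P_1$ computes with $H_t+Z$, where
$$Z(y,V)=\frac\theta{M_x}\,\partial_xH_t(y,V).$$
By (F1), $Z$ is nonincreasing in $y$, and lies in $[0,\theta]$ at every vector above the state at acquisition. Its derivatives there and its total variation are therefore at most $\theta$ in absolute value. Lemma 5 applies to each later stage of the run with $\vartheta=\theta$.

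The same bounds hold in the remainder of the current stage. The only additional case is the score of the pass that acquires $x$. It changes by at most $\theta$ through $H_t(y^l,V)$ and by at most $\theta$ through the mass term, so again by at most $2\theta$.

Later runs have identical conditional laws, because $y$ is reset and $x\in R$ in both processes. Thus at most $L$ stages differ. By (6) and $4Lk\varepsilon_1=\varepsilon/2$, Lemma 4 applies to the conditional laws. Averaging over prefixes gives
$$P_0\approx_{\varepsilon,\;2e^{-\Lambda}+\delta/10}P_1.$$

**Privacy of the Validation Set:** Let the neighboring objectives be $f^-+f_v/m$ and $f^-+f_{v'}/m$. We have
$$\min\{f^-+f_v/m,\,B\}-\min\{f^-,B\}=\min\{f_v/m,\ (B-f^-)_+\}.$$
Along an increasing chain of sets, the right side is the minimum of a nondecreasing and a nonincreasing sequence, with values in $[0,1/m]$. It rises and then falls, so its total variation is at most $2/m$. The same holds for $v'$.

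Couple the sets $G(y)$ so that they increase with $y$, and take expectations. This shows that Lemma 5 applies in every stage with $\vartheta=4/m$. Since $B\ge\rho p/m$, we have $\vartheta/\theta=4Q/(mB)\le1/J$. Summing over at most $JL$ stages verifies the hypotheses of Lemma 4.

Finally, the halting rule changes each output distribution by at most $\delta/10$ in total variation. In both cases the resulting additive privacy parameter is at most $2e^{-\Lambda}+\delta/10+(1+e^\varepsilon)\delta/10\le\delta$. This proves Theorem 1. ∎

## Appendix D: Proof of Theorem 2

Put $q=\lceil10/\gamma\rceil$, $K=q+1$, $p_0=q(q+1)$ and $c_0=e^{-q\varepsilon}/(3q^3)$. Let $c=\lfloor p/(q+1)\rfloor$ and $n=\lfloor N/c\rfloor-q$. Then $c\ge q$, $p/c\le q+3$ and $cn\ge N/2$.

**The Inputs:** The domain has $c$ *blocks*. Each block has $n$ *groups* of $q$ points, and one further point called its *key*. The $r$-th point of any group, when present, belongs to owner $r$. Keys belong to owner $q+1$. In an input, each block has one of two forms.

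- A *plain* block contains one point from each group.
- A *planted* block contains its key, one whole group, and one point from each other group.

The points of the whole group are *planted*, and the other non-key points are *decoys*. An input has at most $c(n+q)\le N$ points. Let $\mathcal D_j$ be the uniform distribution on inputs with exactly $j$ plain blocks, and fix $j=\lfloor c/q\rfloor$.

The objective will be the average over blocks of a monotone submodular function with values in $[0,1]$. For $\alpha=1-1/e$ in part (a) and $\alpha=2-\sqrt2$ in part (b), it will have three properties.

- **(i)** The planted group and key of a block together give that block value $1$.
- **(ii)** Any $s$ input points of a block, none planted, give it value at most $\psi(s)$. Here $\psi$ is nonnegative, concave and increasing, with $\psi(q+3)\le\alpha+2/q$.
- **(iii)** Delete the key and all but one planted point of a block. What the protocol then sees, including the objective, is the same as for the resulting input regarded as having one more plain block.

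**Lemma 6.** *Under (i)–(iii), some input has $\mathrm{OPT}\ge\frac12$ and $\mathbb Ef(D_s)\le(\alpha+\gamma)\,\mathrm{OPT}$.*

*Proof.* Draw $X\sim\mathcal D_j$ and a uniformly random planted point $o$. Obtain $X'$ by deleting the key and the other planted points of its block. These $q$ points belong to owners other than the owner of $o$. By group privacy,
$$\Pr[o\in R(X)]\le e^{q\varepsilon}\big(\Pr[o\in R(X')]+q\delta\big).$$
The input $X'$ has law $\mathcal D_{j+1}$. Given $X'$, the point $o$ is uniform among the $(j+1)n$ points of its plain blocks. By (iii),
$$\Pr[o\in R(X')]\le\frac{c_0N}{(j+1)n}\le2qc_0.$$
Hence $\Pr[o\in R(X)]\le3qe^{q\varepsilon}c_0=1/q^2$. The expected fraction of blocks with an acquired planted point is therefore at most $1/q$. By (ii) and concavity,
$$\mathbb Ef(D_s)\le\frac1q+\psi(p/c)\le\alpha+\frac3q.$$
Some fixed input satisfies this bound. On every input in the support, the planted groups and keys use at most $p$ points, so (i) gives $\mathrm{OPT}\ge1-1/q$. Finally, $\alpha+3/q\le(\alpha+\gamma)(1-1/q)$. ∎

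**Proof of (a):** We use the partition systems of Feige [1998]. In each block, the $r$-th point of group $i$ covers $\{\omega\in[q]^n:\omega_i=r\}$, and the key covers nothing. The value of the block is the fraction of $[q]^n$ covered.

This defines one coverage function on a domain of at most $qN$ points. It does not depend on the input, so (iii) holds. A whole group covers everything, which gives (i). Any $s$ points from distinct groups cover the fraction $\psi(s)=1-(1-1/q)^s$. Since $(1-1/q)^{q+3}\ge(1-4/q)/e$, property (ii) holds. ∎

**Proof of (b):** The initial segment of the following profile is a discrete version of the one in Huang et al. [2022] and Fu et al. [2026]. Put $A=1-1/\sqrt2$ and define
$$d_0=\frac1{\sqrt2},\qquad d_{i+1}=d_i-\frac{\min\{A,d_i\}}q,\qquad u_\ell=\frac1q\sum_{i\ge\ell}(d_i-A)_+.$$
The sequence $d_i$ is positive and decreasing. Since $d_0=(1+\sqrt2)A$, we have $(d_i-A)_+=A(\sqrt2-i/q)_+$. Comparison with an integral gives $A\le u_0\le A+1/q$. In particular, $d_0+u_0\ge1$.

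To a subset of a block with $\ell$ decoys, $a$ planted points and $v\in\{0,1\}$ keys, assign
$$\Phi(\ell,a,v)=\frac1q\sum_{i<\ell}d_i+\frac aq\,d_\ell+v\,u_\ell.$$
The marginal gain of a planted point is $d_\ell/q$, and that of the key is $u_\ell$. The marginal gain of a decoy is
$$\frac1q\Big[(1-v)(d_\ell-A)_++\Big(1-\frac aq\Big)\min\{A,d_\ell\}\Big].$$
All three are nonnegative and nonincreasing in $\ell$, $a$ and $v$. So $\Phi$ is monotone and submodular.

The gain of a decoy vanishes when $a=q$ and $v=1$, so the maximum of $\Phi$ is $\Phi(0,q,1)=d_0+u_0$. Let the block value be $\Phi/(d_0+u_0)$, and let points outside the input contribute nothing. Then (i) holds.

Next, $\Phi(\ell,0,v)\le\Phi(\ell,0,1)\le u_0+\ell A/q$. So (ii) holds with $\psi(s)=u_0+sA/q$, because
$$\psi(q+3)\le2A+\frac2q=2-\sqrt2+\frac2q.$$

Finally, $\Phi(\ell,1,0)=\Phi(\ell+1,0,0)$. Once the key and the other planted points are deleted, the remaining planted point behaves as a decoy on every subset of the input. A black-box protocol sees only these values, so (iii) holds. Lemma 6 completes the proof. ∎
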